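\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbf E}

\title{One action suffices:\\ a short proof of Gr\"unwald's admissibility
theorem for e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unwald's theorem on testing with post-hoc loss functions says that every
admissible decision rule is maximally compatible with an e-variable, and that
the converse holds under three regularity conditions. We give a proof that
needs no auxiliary lemma. If a maximally compatible rule had a better safe
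competitor, then an averaging argument would yield a single action, in a single
task, with which the rule could be improved while staying compatible. This
replaces the data-dependent choice of tasks on which the original proof is
built, a choice that turns out not always to exist. The outcome space, the set
of tasks and the action spaces are all arbitrary.
\end{abstract}

A study reports an e-value $S$, and only afterwards are we told which decision
we must make. We treat $S$ as a budget, and take the boldest action whose loss
under the null is at most $S$. Could someone who works with a different e-value
do at least as well in every task, and better in some? The main result of
Gr\"unwald \cite[Theorem~1]{G24} gives conditions under which the answer is no.
It also says that every rule which cannot be beaten in this way exhausts the
budget set by some e-variable. The second statement follows at once from the
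definitions. The work lies in the first, for which we give a simpler proof.

\paragraph{One Action instead of an Adversary}
The proof in \cite{G24} imagines an adversary who, for each outcome $y$, selects
a task $B(y)$ in which our rule spends exactly $S(y)$. It compares rules along
this selection, and then needs a lemma on `equalizing-maximal compatibility' to
pass from the selected tasks back to all tasks. We do without the adversary. To
reach a contradiction it is enough to find one fixed action that our rule could
have afforded, on an event of positive probability, and did not take.

\paragraph{Contribution and Contents}
Section~\ref{sec:idea} explains the idea and shows that the adversary's
selection need not exist, so that removing it also closes a gap.
Section~\ref{sec:math} gives the definitions, the theorem and the complete
proof, which uses only elementary properties of expectation.
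Section~\ref{sec:discussion} compares it with earlier work.

\paragraph{A Caveat on Scope}
We prove both parts of Theorem~1 of \cite{G24}, with no additional hypotheses.
The appendix of that paper also asserts two extensions: to a particular ordering
of nonmeasurable rules, and to problems with several parameter values. Neither
is true as stated. Our Supporting Information Appendix (SI) gives
counterexamples, and shows that the first extension does hold when the rule
being assessed has measurable losses. The proof of the theorem does not depend
on the SI.

\section{E-Values as Budgets}\label{sec:idea}

In this theory a bolder action costs more if the null is true and less if it is
false. We therefore want the loss under the null to be as \emph{large} as safety
permits, and safety means staying within a budget whose expectation under the
null is at most $1$.

Suppose that our rule cannot be improved within a budget $S$ of expectation
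exactly $1$, and that a competitor beats it using a budget $T$. Then $T$ must
sometimes exceed $S$, or we could copy the competitor. Since $T$ is no larger on
average, it must also sometimes fall short of $S$. There the competitor spends
at most $T$, and we spend no more than the competitor, so part of our budget is
unused. If some action has a loss that fits into this gap, we can improve our
rule after all.

The only delicate point is that the gap varies with the data, whereas
improvement is judged in each fixed task. We need one loss value that fits on an
event of positive probability. It is tempting to avoid this by choosing a
different task for each outcome, but that does not work.

\begin{example}[No task need use the whole budget]\label{ex:selector}
Let $Y\sim N(0,1)$ under the null, and let $S=e^{Y-1/2}$ be the likelihood ratio
in favour of $N(1,1)$. As in \cite[Example~3]{G24}, task $b>0$ has the two
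actions `accept' and `reject', with losses $0$ and $b$ under the null. Consider
the rule that rejects in task $b$ exactly when $S>b$. The budget permits a
further rejection only on $\{S=b\}$, which has probability zero, and all
hypotheses of Part~2 of Theorem~\ref{thm:main} below are met. Yet the rule
spends strictly less than $S(y)$ in every task and at every outcome $y$. The
selection $B$ described above does not exist.
\end{example}

\section{Formal Setting, Theorem and Proof}\label{sec:math}

\subsection{Compatibility and Safety}

The framework is that of \cite{G24}. The null hypothesis $\cH$ is a set of
probability distributions on a measurable space $\cY$. An \emph{e-variable} is a
measurable function $S:\cY\to[0,\infty)$ with $\E_P[S]\le1$ for all $P\in\cH$.

\begin{definition}
A \emph{generalized Neyman-Pearson (GNP) testing problem} consists of a set
$\cB$ of tasks and, for each $b\in\cB$, an action space $\cA_b$ and a Type-I
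loss $L_b:\cA_b\to[0,\infty)$. A \emph{decision rule} $\delta$ is a family of
maps $\delta_b:\cY\to\cA_b$, one for each task. It is \emph{compatible} with an
e-variable $S$ if
\[
L_b(\delta_b(y))\le S(y)\qquad\text{for all } b\in\cB,\ y\in\cY,
\]
and it is \emph{Type-I risk safe}, or simply \emph{safe}, if it is compatible
with some e-variable.
\end{definition}

The last condition is display (12) of \cite{G24} put into words. Our $L_b(a)$ is
written $L_b(\underline 0,a)$ there.

\subsection{Admissibility}

Call a subset of $\cY$ \emph{negligible} if, for each $P\in\cH$, it is contained
in an event of $P$-probability zero.

\begin{definition}\label{def:better}
A rule $\delta'$ is \emph{(Type-II) strictly better} than $\delta$ if
\begin{align*}
&\{L_b(\delta'_b)<L_b(\delta_b)\}\ \text{ is negligible for every } b\in\cB,
\text{ and}\\
&\{L_b(\delta'_b)>L_b(\delta_b)\}\ \text{ is non-negligible for some } b\in\cB.
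\end{align*}
A safe rule is \emph{admissible} if no safe rule is strictly better. A rule
compatible with $S$ is \emph{maximally compatible} with $S$ if no rule
compatible with $S$ is strictly better.
\end{definition}

The two displayed conditions agree with (13) and (14) of \cite{G24} whenever the
probabilities there are defined. We do not require rules to be measurable.

\begin{theorem}[Gr\"unwald \cite{G24}]\label{thm:main}
In any GNP testing problem the following hold.
\begin{enumerate}
\item Every admissible rule is maximally compatible with some e-variable.
\item Let $\delta$ be maximally compatible with an e-variable $S$. Assume that
\begin{enumerate}
\item the distributions in $\cH$ are mutually absolutely continuous;
\item $S$ is \emph{sharp}: $\E_{P_0}[S]=1$ for some $P_0\in\cH$;
\item the problem is \emph{rich} relative to $S$: each value taken by $S$ equals
$L_b(a)$ for some $b\in\cB$ and $a\in\cA_b$.
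\end{enumerate}
Then $\delta$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} An admissible rule is safe, hence compatible with some e-variable
$S$. All rules compatible with $S$ are safe, so none of them is strictly better.

\medskip\noindent
\emph{Part 2.} Suppose that $\delta'$ is strictly better than $\delta$ and
compatible with an e-variable $T$.

\smallskip\noindent
\emph{Step 1: $T$ falls short of $S$ somewhere.}
The rule that follows $\delta'$ on $\{T\le S\}$ and $\delta$ on $\{T>S\}$ is
compatible with $S$. If $\{T>S\}$ were negligible, this rule would, like
$\delta'$, be strictly better than $\delta$, contrary to maximality. So
$P_0(T>S)>0$ by (a). Since $\E_{P_0}[T]\le1=\E_{P_0}[S]$ by (b), we also have
$P_0(T<S)>0$.

\smallskip\noindent
\emph{Step 2: one value of $S$ fits into the gap.}
Choose a rational $t$ for which $\cE=\{T<t<S\}$ has $P_0(\cE)>0$. Somewhere on
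$\cE$, the function $S$ takes a value $s$ that is at most its average
$\E_{P_0}[S\mid\cE]$. Then $s>t$. Moreover $\cF=\cE\cap\{S\ge s\}$ has
$P_0(\cF)>0$, since otherwise that average would be less than $s$.

\smallskip\noindent
\emph{Step 3: play an action with that loss.}
By (c) there are $b$ and $a\in\cA_b$ with $L_b(a)=s$. On $\cF$ we have
\begin{equation}\label{eq:chain}
L_b(\delta_b)\ \le\ L_b(\delta'_b)\ \le\ T\ <\ t\ <\ L_b(a)\ \le\ S,
\end{equation}
where the first inequality holds outside a negligible set and the others hold
throughout $\cF$. Change $\delta$ by playing $a$ in task $b$ whenever $\cF$
occurs. By \eqref{eq:chain} the new rule is compatible with $S$ and strictly
better than $\delta$, contrary to maximality.
\end{proof}

\section{Discussion, Related Work, Conclusion}\label{sec:discussion}

\paragraph{The Original Proof Revisited}
The only earlier proof of Theorem~\ref{thm:main} in this generality that we know
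of is in the appendix of \cite{G24}. It sets up almost-sure orderings of
functions and of rules, both task by task and along a selection $B$, and relates
them to expectations (Proposition~2 there). It then defines equalizing-maximal
compatibility, and proves Lemma~2 and its corollary by one appeal to sharpness.
A second appeal to sharpness shows that the corollary applies to the competitor.
The existence of a $B$ with $L_{B(y)}(\delta_{B(y)}(y))=S(y)$ is asserted along
the way. It is justified for countable $\cY$ with full support, but
Example~\ref{ex:selector} shows that it can fail in general.

Our Part~1 is Gr\"unwald's argument, and the idea of using sharpness to compare
$S$ with the competitor's e-variable is also his. The difference lies in Steps~2
and~3. They make the selection, the orderings along it, the equalizing notion,
the lemma and its corollary unnecessary. Because \eqref{eq:chain} involves only
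one task, we also never have to combine the exceptional sets of uncountably many
tasks. Averaging, and altering a rule on an event, are of course standard
devices.

\paragraph{Where are (a) and (b) needed?}
They enter only at the end of Step~1, to ensure that for every e-variable $T$,
\begin{equation}\label{eq:adm}
\{T<S\}\text{ negligible}\quad\Longrightarrow\quad\{T>S\}\text{ negligible}.
\end{equation}
This is the usual notion of an \emph{admissible e-variable}, and that it follows
from conditions like (a) and (b) is well known; see
\cite[Proposition~2.12]{RW25} and \cite[Lemma~3.4]{R26}. Our proof thus gives
Part~2 for an arbitrary $\cH$, with \eqref{eq:adm} in place of (a) and (b): at
the end of Step~1, let $P_0$ be any member of $\cH$ with $P_0(T<S)>0$.

\paragraph{Related Work: Other Notions of Optimality}
Post-hoc decision making is surveyed by Ramdas and Wang \cite[Chapter~4]{RW25}.
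Chugg, Lardy, Ramdas and Gr\"unwald \cite{CLRG26} characterize admissible
post-hoc tests by means of sharp e-variables. They treat accept/reject
decisions, mainly for point hypotheses, and compare tests by expected Type-II
loss, which gives a different notion of admissibility. Koning shows that
non-dominated binary post-hoc tests are obtained by thresholding an e-value
\cite{K23}, and that utility-optimal e-variables yield utility-optimal decisions
\cite[Theorem~5]{K26}. We use none of these results.

\paragraph{Conclusion}
Under (a)--(c), a rule that is compatible with $S$ but inadmissible can be
improved within the budget $S$ in one of two ways: by copying its competitor
outside a negligible event, or by switching to a single action on a single
event. A maximally compatible rule allows neither.

\begin{thebibliography}{9}

\bibitem{CLRG26}
B.~Chugg, T.~Lardy, A.~Ramdas and P.~Gr\"unwald.
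On admissibility in post-hoc hypothesis testing.
\emph{International Journal of Approximate Reasoning}, 191:109634, 2026.
arXiv:2508.00770.

\bibitem{G24}
P.~Gr\"unwald.
Beyond Neyman-Pearson: e-values enable hypothesis testing with a data-driven
alpha. \emph{Proceedings of the National Academy of Sciences}, 121(39), 2024.
All references are to arXiv:2205.00901, version of April 2024.

\bibitem{K23}
N.~W.~Koning.
Post-hoc $\alpha$ hypothesis testing and the post-hoc $p$-value.
arXiv:2312.08040, version of December 2025.

\bibitem{K26}
N.~W.~Koning.
Axioms for validity: from tests, e-values and p-values to decisions.
arXiv:2605.28429, version of November 2026.

\bibitem{R26}
A.~Ramdas.
Truthful and admissible principal--agent testing with nuisance parameters.
arXiv:2610.41283, 2026.

\bibitem{RW25}
A.~Ramdas and R.~Wang.
\emph{Hypothesis Testing with E-values}. 2025. arXiv:2410.23614.

\end{thebibliography}

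\appendix
\section*{Supporting Information Appendix}

\section{Supporting Information on Nonmeasurable Rules}

The appendix of \cite{G24} handles nonmeasurable losses differently from
Definition~\ref{def:better}. There, $\delta'$ is strictly better than $\delta$
if
\begin{enumerate}
\item[(i)] for all $b$ and all $\epsilon>0$, every event contained in
$\{L_b(\delta_b)>L_b(\delta'_b)+\epsilon\}$ is negligible; and
\item[(ii)] for some $b$ and some $\epsilon>0$, the set
$\{L_b(\delta'_b)\ge L_b(\delta_b)+\epsilon\}$ contains a non-negligible event.
\end{enumerate}
For rules with measurable losses the two conventions agree.

\begin{proposition}
Under convention (i)--(ii), Part~1 of Theorem~\ref{thm:main} holds. Part~2 holds
provided that each $L_b(\delta_b)$ is measurable; competing rules may be
arbitrary.
\end{proposition}

\begin{proof}
The proof of Part~1 does not depend on the ordering. In Part~2, Step~1 remains
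valid because (i) and (ii) are unaffected by changing $\delta'$ on a negligible
event, and Step~2 does not involve rules. In Step~3, for each $\epsilon>0$ the
set $\{L_b(\delta_b)>T+\epsilon\}$ is an event contained in the set in (i), so
it is negligible. Hence $L_b(\delta_b)\le T$ outside a negligible event. On the
rest of $\cF$, playing $a$ raises the loss by at least $s-t>0$, and off $\cF$
nothing changes. So the new rule satisfies (i) and (ii).
\end{proof}

The proviso cannot be dropped under this convention.

\begin{example}
Let $\cH$ consist of the uniform distribution on $[0,1]$, and let $S\equiv1$.
Take a single task, with actions $a\in[0,\infty)$ and $L(a)=a$. Then (a)--(c)
hold. Let $N\subset[0,1]$ be such that neither $N$ nor its complement contains
an event of positive probability (for instance a Bernstein set), and put
$\delta=\mathbf 1_N$. A rule compatible with $S$ can exceed $\delta$ only on the
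complement of $N$, so it cannot satisfy (ii). Thus $\delta$ is maximally
compatible with $S$. But the safe rule $\delta'=2\cdot\mathbf 1_{[0,1/2]}$
satisfies (i), because $\{\delta>\delta'\}\subset N$, and it satisfies (ii) on
$[0,1/2]$ with $\epsilon=1$. So $\delta$ is inadmissible.
\end{example}

\section{Supporting Information on Several Parameter Values}

Theorem~3 in the appendix of \cite{G24} concerns losses $L_b(\theta,a)$, with a
null hypothesis $\cH(\theta)$ and an e-variable $S_\theta$ for each
$\theta\in\Theta$. Compatibility, safety, sharpness and richness are required
for each $\theta$ separately, and all distributions are assumed mutually
absolutely continuous. A strictly better rule must be no worse for every
$\theta$ and better for some $\theta$. The proof of Part~1 carries over word for
word. The asserted analogue of Part~2 is false, because an action that fits the
budget for one $\theta$ may exceed it for another.

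\begin{example}
Let $\cY=\{0,1\}$, $\Theta=\{1,2\}$ and $\cH(\theta)=\{P_\theta\}$, where
$P_1(\{1\})=1/2$ and $P_2(\{1\})=1/3$. Let $S_1=S_2\equiv1$. Take a single task
with
\[
\cA=\{(0,0)\}\cup\{(a_1,a_2)\in[0,\infty)^2:\max(a_1,a_2)\ge2\},
\qquad L(\theta,a)=a_\theta .
\]
The two distributions are mutually absolutely continuous, both e-variables are
sharp, and each $L(\theta,\cdot)$ takes every nonnegative value. The only
compatible rule always plays $(0,0)$, so it is maximally compatible. Now play
$(1,2)$ when $y=1$ and $(0,0)$ when $y=0$. The expected loss is $1/2$ for
$\theta=1$ and $2/3$ for $\theta=2$, so this rule is safe, and it is strictly
better.
\end{example}

\end{document}
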